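# ONE CANDIDATE BUDGET FOR EVERY BPE VOCABULARY: SAMPLED SOFTMAX WITH RESAMPLING ON STATIONARY TEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many tokens must a sampled softmax score as the vocabulary size $V$ grows? The standard error bounds contain a divergence that can be of order $V$, and a recent recipe for language models scores about a third of the vocabulary. Those bounds treat tokens as arbitrary labels, although a larger vocabulary only cuts the same text in different places. We prove that this structure removes the dependence on $V$. For every stationary source on a finite alphabet and every $\varepsilon>0$, one number $N$ serves all BPE and longest-match vocabularies. In any model class, minimizing the expected sampled-softmax loss with $N$ candidates comes within $\varepsilon$ bits per byte of the best full-softmax model. The negatives are independent unigram draws, and the trained model is read out by resampling among $N$ fresh candidates. On a source with $S$ hidden states, another static proposal loses at most $S/N$ nats per byte. At a fixed positive entropy rate, $O(S\log V)$ candidates then keep per-token perplexity within a constant factor. Both bounds are tight in the worst case for generators that choose among context-independent candidates. When the excess entropy is $O(k^\beta)$ with $0<\beta<1$, the minimax loss of choosing between two models from $Q$ score queries is $\Theta((\log Q)^{\beta-1})$. The readout is essential: with the ordinary softmax, a black-box learner needs $\Omega(V)$ queries even on coin flips.

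## 1 INTRODUCTION

Language-model vocabularies keep growing (Tao et al., 2024), and the exact softmax pays for every entry at every position. Sampled softmax scores a set of $N$ candidates instead. Its value for very large vocabularies depends on how $N$ must scale. If $N$ is proportional to $V$, sampling saves a constant factor. If $N$ can stay fixed, the number of scores per position no longer limits the vocabulary.

Our starting point is head-tail sampled softmax (HTSS; Anonymous, 2027), which sums the frequent tokens exactly and samples the others in proportion to the square root of their frequency. Its authors retokenize one corpus at four vocabulary sizes, draw about $V/4$ negatives at each, and compare the results in bits per byte. Their bias and variance bounds depend on a $\chi^2$ divergence between the next-token distribution and the proposal, which they leave unbounded. For arbitrary labels it cannot be usefully bounded. If the label is uniform and determined by the context, its mean is at least $V-1$ under every static proposal.

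A vocabulary sweep has structure that this worst case ignores, because the text stays the same. Sampling is hard when the context makes the next token far more likely than the proposal does. That predictability has two origins. One is the dependence between the bytes on the two sides of a cut, which belongs to the text. The other is the tokenizer's decision to cut there, which depends on bytes that the model has not yet seen. We bound both, uniformly over vocabularies.

The model raises a separate difficulty. It may give a huge score to a token that is almost never drawn, and a sampled loss will rarely notice. We avoid this by generating in the same way as we train: draw $N$ candidates and select one by its corrected score (Rubin, 1988; Lawson et al., 2019). Under this readout, the price of sampling is bounded by a quantity in which the model does not appear.

**Contributions.** (i) We prove that, on every stationary source, sampled softmax with the resampling readout matches the full softmax to any accuracy per byte with a number of candidates independent of the BPE or longest-match vocabulary (Theorem 1). No mixing, realizability or bound on the logits is assumed. (ii) We bound the worst-case price from above and below by one function of the untokenized text (Theorem 2). We also give matching rates for finite-state sources and for sources with power-law memory (Theorems 3 and 4), against the competitors defined in §4.1. (iii) We show that uniformity in $V$ fails for the ordinary softmax readout, for tempered proposals under a candidate-based readout, and for unrestricted tokenizers (Proposition 2).

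## 2 RELATED WORK

**Sampled softmax.** Importance sampling of the normalizer goes back to Bengio & Senécal (2008) and Jean et al. (2015), and HTSS builds on the exact-plus-sampled sum of Botev et al. (2017). The bias is controlled by the mismatch between model and proposal (Blanc & Rendle, 2018; Rawat et al., 2019; Pu et al., 2026). It cannot be removed using a fixed number of uniformly sampled negatives (Lin et al., 2025). Ma & Collins (2018) prove the ranking loss consistent with any number of negatives, for a fixed vocabulary and a well-specified model. We know of no earlier guarantee that is uniform over vocabularies and model classes.

**Information and sample size.** The sample size needed for importance sampling is governed by the upper tail of the log density ratio (Chatterjee & Diaconis, 2018; Block & Shetty, 2026). The same principle appears in channel simulation (Harsha et al., 2010) and in the $\log N$ ceiling of InfoNCE (van den Oord et al., 2018; Poole et al., 2019). Lawson et al. (2019) show that the ranking objective bounds the likelihood of the resampling model. Our Proposition 1 combines their bound with the known optimal critic for InfoNCE. These works take the density ratio as given. Our contribution is to control it for tokenized text.

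**Theory of tokenization.** The closest result is that of Rajaraman et al. (2024). On Markov sources, they show that suitably constructed large dictionaries let a unigram model approach the entropy rate. We treat all stationary sources and all BPE and longest-match dictionaries, including those for which a unigram model is poor. That BPE acts separately on the two sides of a cut is known (see Berglund & van der Merwe, 2023). Comparing a variable-length parse with fixed blocks is classical in universal coding (Ziv & Lempel, 1978).

**Memory in text.** Excess entropy measures the information shared by the past and the future (Crutchfield & Feldman, 2003). Hilberg (1990) proposed that, for natural language, it grows as a power of the block length; see also Dębowski (2011). Section 4.4 treats that case.

## 3 METHOD

**Notation.** The text $X=X_1X_2\cdots$ is a stationary process on an alphabet of $\sigma\ge2$ symbols, which we call bytes. We write $P(x)$ for the probability that it begins with the string $x$, and $P(y\mid x)=P(xy)/P(x)$. Logarithms are natural. Let $H_k$ be the entropy of $k$ consecutive bytes, $H_\infty=\lim H_k/k$ the entropy rate, and
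$$E_k=H_k-kH_\infty$$
the excess entropy at length $k$. Every stationary source has $E_k/k\to0$.

**Tokenizers.** A tokenizer cuts the text into tokens $t_1,t_2,\ldots$ from a vocabulary $\mathcal V$ of $V$ nonempty strings. A *context* $h$ is a finite token sequence that can begin its output, and $x_h$ is the string that $h$ spells. We call the tokenizer *stable* if:

- **(S1)** distinct contexts spell distinct strings;
- **(S2)** the token after each cut is $\tau(y)$, where $y$ is the remaining text and $\tau$ is a fixed function of finitely many of its bytes.

BPE (Sennrich et al., 2016) with any merge list is stable. So are longest match with any vocabulary containing the single bytes, and fixed-length blocks (Lemma 1).

**Losses per byte.** Fix a text length $n$, always at least the length of the longest token. Let $\nu$ count the tokens that start in the first $n$ bytes, and let $h_j=(t_1,\ldots,t_{j-1})$. For a function of context and target, put
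$$\langle F\rangle=\frac1n\,\mathbb E\sum_{j\le\nu}F(h_j,t_j).$$
The mean token length is $\ell=1/\langle1\rangle\ge1$, and the unigram is $f(c)=\ell\langle\mathbb 1[t=c]\rangle$. A predictor $p$ has cross-entropy $\mathrm{CE}(p)=\langle-\log p(t\mid h)\rangle$ in nats per byte, and per-token perplexity $\mathrm{PPL}(p)=e^{\ell\,\mathrm{CE}(p)}$. The true next-token law is $p^*$. The *excess loss* of $p$ is $\mathrm{CE}(p)-\mathrm{CE}(p^*)$.

### 3.1 ONE LOSS, TWO READOUTS

A model $s$ assigns a real score $s_c(h)$ to each token in each context. Fix a proposal $q$ that is positive wherever $f$ is, and put $w_c=e^{s_c}/q(c)$. At each position set $c_0=t$ and draw $c_1,\ldots,c_M$ i.i.d. from $q$, independently of the text. With $N=M+1\ge2$, the training loss is
$$\mathcal L(s)=\langle-\mathbb E\log U\rangle,\qquad U=\frac{N\,w_t}{\sum_{i=0}^Mw_{c_i}}.\tag{1}$$
Up to a constant, this is sampled softmax with the $\log q$ correction on every candidate (Ma & Collins, 2018). A trained model can be read out in two ways.

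**(a) The softmax readout** is $p_s(c\mid h)\propto e^{s_c(h)}$. It needs $V$ scores.

**(b) The resampling readout** $\tilde p_s$ draws $N$ candidates i.i.d. from $q$ and emits one with probability proportional to its weight $w$. Generating a token needs $N$ scores.

When $q=f$ and the network outputs $\log w_c$ directly, Eq. (1) is the headless objective of Godey et al. (2024) with independent negatives. Training and readout (b) then use $f$ only through samples.

### 3.2 A PRICE THAT DOES NOT DEPEND ON THE MODEL

Define the *price* of $N$ candidates as
$$D_q(N)=\Big\langle\log\Big(1+\frac{p^*(t\mid h)}{Nq(t)}\Big)\Big\rangle.\tag{2}$$
For finite samples we use a bounded variant of Eq. (1). It replaces $U$ by $\bar U=(MU+1)/N$ and the readout by $\bar p_s=(M\tilde p_s+q)/N$.

**Proposition 1** (oracle inequality)**.** *Let $\mathcal F$ be any class of models.*

*(a) If $\mathcal L(\hat s)\le\inf_{\mathcal F}\mathcal L+\delta$, then*
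$$\mathrm{CE}(\tilde p_{\hat s})\le\inf_{s\in\mathcal F}\mathrm{CE}(p_s)+D_q(N)+\delta.$$

*(b) If $\mathcal F$ is finite and $\hat s$ minimizes the bounded loss on $m$ independent texts, then*
$$\mathbb E\,\mathrm{CE}(\bar p_{\hat s})\le\min_{s\in\mathcal F}\mathrm{CE}(p_s)+D_q(N)+\frac1M+\log N\sqrt{\frac{2\log|\mathcal F|}{m}}.$$

The comparator is the best result that exact cross-entropy training could give with unlimited data. It remains to bound $D_q(N)$.

### 3.3 WHAT A CUT REVEALS

Let $a(h)$ be the probability that the tokenizer cuts after $x_h$, given that the text begins with $x_h$. Observing the cut raises the probability of any continuation by a factor of at most $1/a(h)$. This factor can be huge, but the cut occurs only with probability $a(h)$. The two effects cancel, so $\langle1/a\rangle\le1$ for every stable tokenizer (Lemma 2).

The dependence within the text needs more care, since a tokenizer may cut exactly where that dependence is strongest. We cover each token by blocks of a grid fixed in advance. The information carried by those blocks does not depend on the tokenizer, and the uncovered ends of a token cost a bounded factor in $N$ (Lemma 3).

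## 4 SCALING THE VOCABULARY

### 4.1 PROTOCOL

Each result fixes the source and lets the tokenizer vary. The lower bounds concern two kinds of competitor.

An ***$N$-candidate generator*** draws a set of at most $N$ tokens from a fixed law, independently of the context. It emits one of them by any rule, which may use the context and full knowledge of the source. This covers exact heads, dependent draws and all static proposals.

A ***$Q$-query learner*** knows the source and the tokenizer, and receives a class $\mathcal F$ as a black box. It adaptively queries at most $Q$ pairs $(h,c)$, each time seeing $s_c(h)$ for every $s\in\mathcal F$. It returns one model and a readout, which may be any map from score vectors to distributions. Its *regret* is the expected cross-entropy of the result minus $\min_{\mathcal F}\mathrm{CE}(p_s)$. The procedure of Proposition 1(b) is such a learner, with $Q=Nmn$.

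### 4.2 EVERY STATIONARY SOURCE

**Setup.** The source is arbitrary and the negatives follow the unigram.

**Takeaway.** At a fixed accuracy per byte, the number of candidates need not grow with $V$.

**Theorem 1** (one budget for every vocabulary)**.** *For every stationary source, every stable tokenizer and every integer $k\ge1$,*
$$N\ge k^5\sigma^{2k}\quad\Longrightarrow\quad D_f(N)\le\frac{2E_k+8}{k}.\tag{3}$$
*In particular, for each $\varepsilon>0$ there is an $N$, depending only on the source and $\varepsilon$, for which the price in Proposition 1 is at most $\varepsilon$ for all stable tokenizers and all model classes.*

**The rate can be read from the untokenized text.** Write $X_i^j=X_i\cdots X_j$, and define
$$R_{i,L}=\frac{P(X_{i+1}^{i+L}\mid X_1^i)}{P(X_{i+1}^{i+L})},\qquad d_L(\lambda)=\frac1L\sup_{i\ge0}\mathbb E(\log R_{i,L}-\lambda)_+,\qquad d(\lambda)=\sup_{L\ge1}d_L(\lambda).$$
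Thus $d_L(\lambda)$ measures, per byte, the information beyond $\lambda$ nats that the past gives about a block of $L$ bytes. Let $D^*(N)$ be the supremum of $D_f(N)$ over stable tokenizers and lengths $n$. Let $\Gamma(N)$ be the same supremum of the least excess loss of an $N$-candidate generator.

**Theorem 2** (two-sided bound for each source)**.** *For every stationary source and $N\ge16$, with $J=\lceil(\log\log N)^2\rceil$,*
$$d(2\log N+1)-\frac1N\ \le\ \Gamma(N)\ \le\ D^*(N)\ \le\ 2(J+1)\,d\Big(\frac{\log N}{4J}\Big)+\epsilon_N,$$
*where $\epsilon_N$ is independent of the source and decays faster than every power of $\log N$. If $d(\lambda)=\lambda^{-\xi+o(1)}$, then $\Gamma(N)$ and $D^*(N)$ are both $(\log N)^{-\xi+o(1)}$.*

On such sources, independent unigram negatives have the best exponent among all static candidate designs.

### 4.3 FINITE-STATE SOURCES

**Setup.** A source *has $S$ states* if, for each $i$, some variable with at most $S$ values makes $X_1^i$ and $X_{i+1}^\infty$ conditionally independent. Every stationary hidden Markov model with $S$ states qualifies, however slowly it mixes. We use the *restart proposal*
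$$q_\tau(c)=\Pr[\tau(X)=c].$$
To sample it, start the tokenizer at a random byte of an independent text and keep the first token.

**Takeaway.** The price is at most $S/N$ per byte. Under the stricter per-token metric, the budget grows as $\log V$.

**Theorem 3** (finite-state sources)**.**

*(a) For every stationary source with $S$ states and every stable tokenizer,*
$$\Big\langle\max_c\frac{p^*(c\mid h)}{q_\tau(c)}\Big\rangle\le S,\qquad D_{q_\tau}(N)\le\frac SN.\tag{4}$$
*If $H_\infty>0$ and $\hat s$ minimizes $\mathcal L$ over $\mathcal F$ under this proposal, then*
$$\mathrm{PPL}(\tilde p_{\hat s})\le\Big(1+\frac{S\log V}{H_\infty N}\Big)\inf_{s\in\mathcal F}\mathrm{PPL}(p_s).\tag{5}$$

*(b) For every $S$ there is a stationary source with $S$ states, $\sigma=2S$ and $H_\infty=\log2$, together with a sequence of longest-match tokenizers with $V\to\infty$. For each of them and all large $n$, every $N$-candidate generator $p$ satisfies*
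$$\frac{\mathrm{PPL}(p)}{\mathrm{PPL}(p^*)}\ge\Big(\frac{S\log_2(V/S)}{5N}\Big)^{1/3}.$$
*This source has $\Gamma(N)\ge S/(90N)$ for every $N\ge S$.*

For $S=1$ the source in (b) is a fair coin, so the $\log V$ growth is created entirely by the tokenizer. Eq. (4) also bounds the divergence in the usual analysis of sampled softmax. At the true model, the per-token mean of $\chi^2(p^*\|q_\tau)$ is at most $S\ell\le S\log V/H_\infty$.

### 4.4 SOURCES WITH POWER-LAW MEMORY

**Setup.** The source satisfies $E_k=O(k^\beta)$ for some $\beta\in(0,1)$, as in Hilberg's hypothesis.

**Takeaway.** The price falls as a power of $\log N$. In the worst case, adaptive queries and other readouts cannot improve the resulting rate in the total number of queries.

**Theorem 4** (power-law memory)**.** *Fix $\beta\in(0,1)$.*

*(a) Every stationary source with $E_k=O(k^\beta)$ has $D^*(N)=O((\log N)^{\beta-1})$. For $|\mathcal F|=2$ and $n\le\sqrt Q$, there is a $Q$-query learner with regret $O((\log Q)^{\beta-1})$, uniformly over stable tokenizers and classes.*

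*(b) There is a stationary binary source with $E_k=O(k^\beta)$ and a constant $c>0$ with the following property. For all large $Q$ and all $n\ge32\log_2(2Q)$, there is a fixed-length tokenizer under which every $Q$-query learner has regret at least $c(\log Q)^{\beta-1}$ on some class of two models.*

### 4.5 REMOVING EACH INGREDIENT

HTSS keeps the softmax readout and tempers its proposal. Each choice can destroy uniformity in $V$, and so can an unstable tokenizer.

**Proposition 2** (three failures on coin flips)**.** *Let the text be independent fair bits.*

*(a) Take blocks of length $L\ge2$, so that $V=2^L$. Let $n\ge2L$, and let $G\le V$ be a power of two. Every learner that uses the softmax readout and at most $GV/16$ queries has regret at least $(\log2)/32$ on some class of size $2^G$.*

*(b) Fix $K$, $M$ and $\alpha\in[0,1)$. Along a sequence of stable tokenizers, every generator whose candidates are $K$ fixed tokens and $M$ draws proportional to $f^\alpha$ on the remaining tokens has excess loss at least $(1-\alpha)(\log2)/8-o(1)$.*

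*(c) Fix $N$. Along a sequence of deterministic tokenizers that are not stable, every $N$-candidate generator has excess loss at least $(\log2)/3-o(1)$.*

## 5 CONCLUSION

On stationary text, the number of candidates needed for a given accuracy per byte is bounded by a property of the text alone. With resampling at inference, one budget serves every BPE or longest-match vocabulary, in training and in generation. The memory of the source sets the size of that budget. In the worst case the price is of order $S/N$ with $S$ states, and it decays only as a power of $\log N$ under power-law memory.

**Limitations.** We report no experiments, and with $\sigma=256$ the constants in Theorem 1 are uninformative at current candidate counts. We bound the loss of minimizers and do not analyze how to find them. The sample size in Proposition 1(b) depends on $\log|\mathcal F|$, which grows with $V$ when each token has its own embedding. Negatives taken from the target's own document are not covered, and a regular-expression pre-tokenizer can violate stability. The lower bounds apply to the competitors of §4.1. The hard sources in Theorem 4, and in Theorem 3 for $S>1$, are non-ergodic mixtures.

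## A THEORY

App. §A.1 proves the oracle inequality, and §A.2 bounds what a cut reveals. App. §A.3 treats all stationary sources, §A.4 and §A.5 prove the matching rates, and §A.6 gives the three counterexamples.

**Standing assumptions and notation.** Let $\mu(h)$ be the probability that the tokenizer's output begins with $h$, and let $|h|$ be the length of $x_h$. Sums run over contexts with $\mu(h)>0$, and ratios to a proposal are taken on its support. Then
$$\langle F\rangle=\frac1n\sum_{|h|<n}\mu(h)\sum_cp^*(c\mid h)F(h,c).$$
The excess loss of $p$ equals $\langle\mathrm{KL}(p^*(\cdot\mid h)\,\|\,p(\cdot\mid h))\rangle$, so a lower bound may discard any set of contexts. For every set $A$ of tokens, data processing gives
$$\mathrm{KL}(p^*\|p)\ge p^*(A)\log\frac1{p(A)}-\log2.\tag{6}$$
If an $N$-candidate generator includes token $c$ with probability $\pi(c)$, then
$$p(c\mid h)\le\pi(c),\qquad\sum_c\pi(c)\le N.\tag{7}$$

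### A.1 THE ORACLE INEQUALITY

*Proof of Proposition 1.* Put $\mathcal G(s)=\mathcal L(s)+\langle-\log q(t)\rangle$, which differs from $\mathcal L(s)$ by a constant. Part (a) follows once we show, for every $s$,
$$\mathrm{CE}(\tilde p_s)\le\mathcal G(s)\le\mathrm{CE}(p_s)+D_q(N).\tag{8}$$

*Left inequality.* By symmetry among the $N$ candidates, $\tilde p_s(c\mid h)=q(c)\,\mathbb E[U\mid h,t=c]$. Jensen's inequality gives the claim, as in Lawson et al. (2019).

*Right inequality.* Fix $h$, and let $r=p^*/q$ and $\rho=p_s/q$. Let $\bar r$ and $\bar\rho$ be their averages over $c_0,\ldots,c_M$. Since $U=\rho(t)/\bar\rho$,
$$\mathcal G(s)-\mathrm{CE}(p_s)=\langle\mathbb E\log\bar\rho\rangle.$$
Let $\mathbb E_0$ denote expectation when all $N$ candidates are i.i.d. from $q$. When $c_0\sim p^*$, a symmetric function $F$ of the candidates has mean $\mathbb E_0[r(c_0)F]=\mathbb E_0[\bar rF]$. Also $\mathbb E_0\bar\rho\le1=\mathbb E_0\bar r$, so $\log x\le x-1$ gives $\mathbb E_0[\bar r\log(\bar\rho/\bar r)]\le0$. Hence, with $c_0=t\sim p^*$,
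$$\mathbb E\log\bar\rho\le\mathbb E\log\bar r\le\mathbb E\log\frac{r(t)+M}{N}\le\mathbb E\log\Big(1+\frac{r(t)}N\Big).$$
The middle step is Jensen's inequality over the negatives. This proves Eq. (8).

*Finite samples.* Let $\bar{\mathcal L}(s)=\langle-\mathbb E\log\bar U\rangle$. We have $\bar p_s(c\mid h)=q(c)\,\mathbb E[\bar U\mid h,t=c]$ and $\bar U\ge MU/N$. Therefore
$$\mathrm{CE}(\bar p_s)\le\bar{\mathcal L}(s)+\langle-\log q(t)\rangle\le\mathcal G(s)+1/M.$$
Since $1/N\le\bar U\le N$ and $\nu\le n$, the per-byte loss of one text lies in $[-\log N,\log N]$. Let $\hat{\mathcal L}$ be its average over the $m$ texts. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\,\bar{\mathcal L}(\hat s)-\min_{\mathcal F}\bar{\mathcal L}\le\mathbb E\max_{\mathcal F}(\bar{\mathcal L}-\hat{\mathcal L})\le\log N\sqrt{2\log|\mathcal F|/m}.$$
Together with Eq. (8), these two displays prove (b). □

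### A.2 STABLE TOKENIZERS AND THEIR CUTS

BPE starts from single bytes. For each merge $(u,v)$ of its finite list in turn, it scans from left to right and replaces each adjacent pair $u,v$ by $uv$.

**Lemma 1** (stability)**.** *BPE, longest match and fixed-length blocks are stable.*

*Proof.* A cut in the final output of BPE is present after every pass, so no merge crosses it. Each scan therefore treats the left part as it would treat that finite string alone, and then resumes at the first symbol of the right part. By induction on the passes, the context is the BPE encoding of $x_h$, and the rest of the output is the encoding of the remaining text. The first $j$ symbols after a pass depend only on the first $2j$ before it, so the first token depends on finitely many bytes.

Longest match satisfies (S2) by definition. If it cuts after $x_h$, each earlier token is also the longest match inside $x_h$, which gives (S1). Both properties are immediate for blocks. □

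**Lemma 2** (what a cut reveals)**.** *For a stable tokenizer put $a(h)=\mu(h)/P(x_h)$, and let $Y$ be the text after byte $|h|$. Then*
$$p^*(c\mid h)\le\frac{\Pr[\tau(Y)=c\mid x_h]}{a(h)}\le\frac{P(c\mid x_h)}{a(h)}.\tag{9}$$
*For every nonnegative function $W$ of strings,*
$$\Big\langle\frac{W(x_h)}{a(h)}\Big\rangle\le\frac1n\sum_{i=0}^{n-1}\mathbb E\,W(X_1^i).\tag{10}$$
*In particular, $\langle1/a\rangle\le1$.*

*Proof.* Suppose that the output begins with $h$ followed by $c$. Then the text begins with $x_h$, and $\tau(Y)=c$ by (S2). Thus $\mu(h)p^*(c\mid h)\le P(x_h)\Pr[\tau(Y)=c\mid x_h]$. Since $\tau(Y)$ is a prefix of $Y$, Eq. (9) follows.

The left side of Eq. (10) equals $\frac1n\sum_{|h|<n}P(x_h)W(x_h)$. By (S1), no string occurs twice in this sum. □

### A.3 EVERY STATIONARY SOURCE

**Lemma 3** (reduction to fixed blocks)**.** *For every stationary source, every stable tokenizer, integers $k\ge1$ and $J\ge0$, and real $\lambda\ge0$,*
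$$D_f(N)\le2\sum_{j=0}^Jd_{k2^j}(\lambda)+\frac{2\lambda}{k2^J}+7\delta,\qquad\delta=\Big(\frac{k2^J\sigma^{2k-2}e^{2J\lambda}}{N}\Big)^{1/4}.$$

*Proof. Covering a token.* For $0\le j\le J$, the *grid blocks of level $j$* are the byte intervals $(mk2^j,(m+1)k2^j]$ with $m\ge0$. Cover an interval $I=(i,i+l]$ by the maximal grid blocks that it contains. These blocks are disjoint, and they leave at most $2k-2$ bytes uncovered.

At each level $j<J$, at most two blocks are maximal. Indeed, the level-$j$ blocks inside $I$ are consecutive, and all but the first and last have their sibling inside $I$. The pattern of the cover depends only on $l$ and the phase $\phi=i\bmod k2^J$.

*A reference law on strings.* For a string $c$ of length $l$ and a phase $\phi$, let $g_\phi(c)$ be a product with one factor $P(\text{substring})$ for each block of the pattern and one factor $1/\sigma$ for each uncovered byte. This is a probability law on strings of length $l$. Put
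$$g(c)=\frac1{l(l+1)}\cdot\frac1{k2^J}\sum_\phi g_\phi(c).$$
Then $\sum_{c\in\mathcal V}g(c)\le1$, and so $\langle g(t)/f(t)\rangle\le1/\ell\le1$.

*A pointwise bound.* Let the token $t$ occupy $I$. For a block $b=(i',i'+L]$ of its cover, write $R_b=R_{i',L}$. Expand $P(t\mid x_h)$ by the chain rule, and bound the factors of the uncovered bytes by one. Keeping only the true phase in $g$ gives
$$\frac{P(t\mid x_h)}{g(t)}\le l(l+1)\,k2^J\sigma^{2k-2}\prod_bR_b.$$
At most $2J$ blocks of the cover have level below $J$. Hence $\sum_b\log R_b\le2J\lambda+B$, where
$$B=\sum_b(\log R_b-\lambda)_++\lambda\cdot\#\{b\text{ of level }J\}\ge0.$$
With Eq. (9), this yields
$$\frac{p^*(t\mid h)}{Nf(t)}\le e^B\cdot\frac\delta{a(h)}\cdot\frac{\delta g(t)}{f(t)}\cdot\delta l\cdot\delta(l+1).$$
For nonnegative $B$ and $z_i$, we have $1+e^B\prod_iz_i\le e^B\prod_i(1+z_i)\le\exp(B+\sum_iz_i)$. Therefore
$$D_f(N)\le\langle B\rangle+\delta\big(\langle1/a\rangle+\langle g/f\rangle+\langle2l+1\rangle\big).$$

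*Averaging.* All counted tokens lie in $(0,2n]$, so $\langle2l+1\rangle\le5$. By Lemma 2, the bracket is at most $7$.

Each grid block belongs to the cover of at most one token. The sum of $B$ over tokens is thus at most the corresponding sum over *all* grid blocks inside $(0,2n]$, which does not involve the tokenizer. Level $j$ has at most $2n/(k2^j)$ such blocks, and each satisfies $\mathbb E(\log R_b-\lambda)_+\le k2^jd_{k2^j}(\lambda)$. Dividing by $n$ bounds $\langle B\rangle$ by the first two terms of the lemma. □

*Proof of Theorem 1.* Stationarity gives $H(X_{i+1}^{i+k}\mid X_1^i)\ge kH_\infty$, so $\mathbb E\log R_{i,k}\le E_k$. The variable $R_{i,k}$ is the density of the joint law with respect to the product of its marginals. Since $x\log(1/x)\le1/e$, the negative part of $\log R_{i,k}$ has mean at most $1/e$. Thus $d_k(0)\le(E_k+1/e)/k$.

Apply Lemma 3 with $J=\lambda=0$. The hypothesis on $N$ gives $\delta\le1/k$, and $2/e+7<8$, which proves Eq. (3). Its right side tends to zero as $k\to\infty$. □

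*Proof of Theorem 2. Upper bounds.* Apply Lemma 3 with $k=1$ and $\lambda=\log N/(4J)$. The remainder is
$$\epsilon_N=2\lambda2^{-J}+7\cdot2^{J/4}N^{-1/8},$$
which decays faster than every power of $\log N$. The resampling readout is an $N$-candidate generator. Applying Eq. (8) to models with $p_s\to p^*$ gives $\Gamma(N)\le D^*(N)$.

*Lower bound.* Use blocks of length $L$, and let $p$ be an $N$-candidate generator with finite loss. Consider the token at offset $i$, a multiple of $L$, and put $\rho=p^*(t\mid h)/p(t\mid h)$. Since $\mathbb E[1/\rho]\le1$,
$$\mathbb E\log\rho\ge\mathbb E[\log\rho-1+1/\rho]\ge\mathbb E(\log\rho-1)_+.$$
Here $p^*(t\mid h)=R_{i,L}P(t)$, so Eq. (7) gives $R_{i,L}\le\rho\,\pi(t)/P(t)$. With $\lambda=2\log N+1$,
$$(\log R_{i,L}-\lambda)_+\le(\log\rho-1)_++\frac{\pi(t)}{N^2P(t)}.$$
The last term has mean at most $1/N$. The expected excess loss on this token is therefore at least $\mathbb E(\log R_{i,L}-\lambda)_+-1/N$.

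The function $x(\log x-\lambda)_+$ is convex. By data processing and stationarity, $\mathbb E(\log R_{i,L}-\lambda)_+$ is nondecreasing in $i$, so it converges to $Ld_L(\lambda)$. Letting $n\to\infty$ gives $\Gamma(N)\ge d_L(\lambda)-1/N$ for every $L$. The statement about exponents follows because $J=(\log N)^{o(1)}$. □

### A.4 FINITE-STATE SOURCES

*Proof of Theorem 3(a).* Let $Z$ be the state after byte $i$, and let $Y$ be the remaining text. For $x$ of length $i$, put $W(x)=\max_z\Pr[Z=z\mid x]/\Pr[Z=z]$. Conditional independence and stationarity give
$$\Pr[\tau(Y)=c\mid x]=\sum_z\Pr[z\mid x]\Pr[\tau(Y)=c\mid z]\le W(x)\,q_\tau(c).$$
Bounding the maximum by a sum gives $\mathbb EW(X_1^i)\le S$. Eqs. (9) and (10) now prove the first part of Eq. (4), and $\log(1+x)\le x$ gives the second.

Since $\ell\langle\cdot\rangle$ is an average under a probability law, Jensen's inequality also gives $\ell D_{q_\tau}(N)\le\log(1+S\ell/N)$. The sequence $(t_1,\ldots,t_\nu)$ determines $X_1^n$, and its entropy is $n\,\mathrm{CE}(p^*)\le(n/\ell)\log V$. Since $H_n\ge nH_\infty$, we obtain $\ell\le\log V/H_\infty$. Proposition 1(a) then gives Eq. (5). □

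The lower bound uses a longest-match vocabulary that cuts where the last $k$ bits are about to repeat. This is a form of content-defined chunking (Muthitacharoen et al., 2001).

*Proof of Theorem 3(b). Construction.* Draw $z$ uniformly from $\{1,\ldots,S\}$ once, and emit $(z,x_1),(z,x_2),\ldots$ with independent fair bits $x_i$. Fix $k\ge1$ and $L=2^{k+2}+k$. For a bit string $x$, write $y_i=x_i\oplus x_{i-k}$ for $i>k$. For each $z$, the vocabulary contains:

- all nonempty strings of length at most $k$;
- all strings of length $l\in(k,L]$ with $y_l=1$ and no $k$ consecutive zeros in $y_{k+1},\ldots,y_l$.

Since $L+1\le5\cdot2^k$, we have $S2^k\le V\le S\,2^{5\cdot2^k}$.

*Structure of the parse.* Every token has length between $k$ and $L$. The first token has length $l$ exactly when the prefix of length $l$ is in the vocabulary and $y_i=0$ for all $l<i\le\min(l+k,L)$. This event depends only on $y_{k+1},\ldots,y_{l+k}$, and the length of the second token depends only on the $y_i$ from $y_{l+k+1}$ onward.

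The $y_i$ are fair bits independent of $(z,x_1^k)$. The parse therefore splits them into i.i.d. pieces $Y_1,Y_2,\ldots$, whose lengths are the token lengths. Let $u_j$ be the first $k$ bits of $t_j$. Given all the $y_i$, the word $u_j$ is a bijective function of $x_1^k$. Thus $(z,u_j)$ is uniform on $S2^k$ values and independent of all the pieces. Conditionally on $Y_1,\ldots,Y_{j-1}$, the token $t_j$ consequently has law $q_\tau$.

*Pinned positions.* Call a token *short* if its length is at most $L-k$, and call position $j$ *pinned* if $t_{j-1}$ is short. At a pinned position, $u_j$ equals the last $k$ bits of $t_{j-1}$. The context then determines $(z,u_j)$ and is independent of $Y_j$, so
$$p^*(t_j\mid h_j)=S2^kq_\tau(t_j).$$
The event that $j\le\nu$ and $j$ is pinned is determined by the context, and also by $Y_1,\ldots,Y_{j-1}$. On this event, Eq. (7) bounds the conditional expected excess loss from below by
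$$\log(S2^k)+\sum_cq_\tau(c)\log\frac{q_\tau(c)}{\pi(c)}\ge\log\frac{S2^k}N.$$

*Counting.* A token is short exactly when its piece completes a run of $k$ zeros within $2^{k+2}$ flips. The mean waiting time for such a run is $2^{k+1}-2$, so this has probability at least $1/2$. By Wald's identity, the expected number of pinned positions up to $\nu$ is at least $\mathbb E\nu/2-1$. For $n\ge6L$ this is at least $\mathbb E\nu/3$.

If $S2^k\ge N$, the excess loss per token is therefore at least $\frac13\log(S2^k/N)$. Otherwise that bound is trivial. The perplexity claim follows from $2^k\ge\log_2(V/S)/5$.

Finally, for $N\ge S$ take $k=\lceil\log_2(2N/S)\rceil$. Then $\ell\le L\le20N/S$, and the excess loss per byte is at least $S\log2/(60N)\ge S/(90N)$. □

### A.5 POWER-LAW MEMORY

*Proof of Theorem 4(a).* Since $k^5\le8^k$, Theorem 1 applies with $k=\lfloor\log N/(5\log\sigma)\rfloor$ for large $N$. For the learner, use Proposition 1(b) with $q=f$ and $N=m=\lfloor Q^{1/4}\rfloor$. □

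*Proof of Theorem 4(b). The source.* For $j\ge1$ choose $\theta_j\propto2^{-j(1-\beta)}$ with $\sum_j\theta_j=1/2$. With probability $1/2$, the text is fair coin flips. With probability $\theta_j$, it is a uniformly random word of length $2^j$ repeated forever. Each component is stationary, and the component label has finite entropy $C$. Conditioning on the label gives
$$\tfrac k2\log2\ \le\ H_k\ \le\ C+\tfrac k2\log2+\log2\sum_j\theta_j\min(k,2^j).$$
The last sum is $O(k^\beta)$. Hence $H_\infty=\frac12\log2$ and $E_k=O(k^\beta)$.

*Special contexts.* Let $L=2^j$ be the least power of two with $L\ge4\log_2(2Q)$, so that $L\le8\log_2(2Q)\le n/4$. For large $Q$ we have $L\ge16$ and $\theta_j\ge2^{-L}$. Use blocks of length $L$, viewed as vectors in $\mathbb F_2^L$. Let $A=\{vv:v\in\{0,1\}^{L/2}\}$, a subspace of dimension $L/2$.

A context is *special* if it consists of $i\ge2$ copies of a token $u\notin A$; we write it as $u^i$. No component with period below $L$ produces it. Under every other component, its probability does not depend on $u$, and the next token is either $u$ or uniform. So $\mu(u^i)$ and $\gamma_i=p^*(u\mid u^i)$ do not depend on $u$, and all tokens other than $u$ are equally likely. Moreover,
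$$\gamma_i\ge\frac{\theta_j2^{-L}}{\theta_j2^{-L}+2^{-2L}}\ge\frac12.$$

*Two models.* The good model has scores $\log p^*(c\mid h)$, which are finite. Draw a uniformly random subspace $W\subset A$ of dimension $L/4$. The bad model agrees with the good one, except that at a special context $u^i$ every token in $u+W$ has score $\log\gamma_i$. Present the two models in random order.

A query distinguishes them only if it is $(u^i,c)$ with $c-u\in W\setminus\{0\}$. A fixed nonzero vector lies in $W$ with probability at most $2^{-L/4}$. Fix the learner's random seed, and run it with both models answered by the good scores. This fixes its queries and its output. With probability at least $1-Q2^{-L/4}\ge1/2$, none of these queries distinguishes the models, and the real run is identical. The order is independent of $W$, so the learner returns the bad model with probability at least $1/4$.

*No readout repairs the bad model.* Its score vector at $u^i$ depends on $u$ only through the coset $u+W$. All members of this coset lie outside $A$ and give equally likely contexts. A readout assigns them one common distribution $p$, and the average of $-\log p(u)$ over the coset is at least $(L/4)\log2$. By Eq. (6), the average divergence at these contexts is at least $(L/8-1)\log2\ge(L/16)\log2$.

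For each $i$, the special contexts have total probability at least $\theta_j/2$. At least $n/(2L)$ values $i\ge2$ satisfy $iL<n$. The good model's softmax is $p^*$, so the regret, averaged over the random class, is at least
$$\frac14\cdot\frac1{2L}\cdot\frac{\theta_j}2\cdot\frac{L\log2}{16}=\frac{\theta_j\log2}{256}.$$
Some class attains this average. Since $\theta_j\propto L^{\beta-1}$, the claim follows. □

### A.6 THE THREE FAILURES

*Proof of Proposition 2. (a) The softmax readout.* Split the nonempty contexts into $G$ equally likely groups by the first $\log_2G$ bits of their last token. Each group offers two score vectors in random order. One is zero. The other is zero except for the value $2\log V$ at a uniformly random secret token. These choices are independent across groups. A model selects one vector per group and uses zero scores at the empty context, so the class has size $2^G$ and contains the truth.

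A learner limited to $V/2$ queries in a given group misses its secret token with probability at least $1/2$, and so selects the wrong vector with probability at least $1/4$. A learner with $GV/16$ queries in total exceeds that limit in at most $G/8$ groups. Truncating it in one group at a time shows that its error probability, averaged over groups, is at least $1/4-1/8$.

A wrong vector costs
$$\log\frac{V-1+V^2}V-\frac{2\log V}V\ge\frac L2\log2$$
per token. There are at least $n/(2L)$ positions with a nonempty context. The average regret is therefore at least $(\log2)/32$.

*(b) Tempered proposals.* Use the prefix code consisting of all strings of length $L$ that start with $0$ and all strings of length $2L$ that start with $1$. It is stable, and its tokens are i.i.d. with $f(c)=2^{-|c|}$. Take $L$ so large that $K\le2^{L-2}$, and let $A$ be the set of length-$L$ tokens outside the fixed set. Then $p^*(A)\ge1/4$.

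The proposal's normalizer is at least $2^{2L(1-\alpha)-2}$, so its mass on $A$ is at most $2^{1-L(1-\alpha)}$. The generator thus gives $A$ probability at most $M2^{1-L(1-\alpha)}$. Apply Eq. (6), divide by $\ell\le2L$, and let $L\to\infty$.

*(c) Unstable tokenizers.* Split the text into segments of $3L$ bits, with $n$ a multiple of $3L$. The last $L$ bits of a segment form one token, and its first $2L$ bits form $L$ pairs. Emit the $i$-th pair as one token if the $i$-th bit of the long token is $1$, and as two tokens otherwise.

The long token is uniform on $2^L$ values and is determined by its context. By Eq. (7) and Jensen's inequality, an $N$-candidate generator loses at least $L\log2-\log N$ on it. Divide by $3L$ and let $L\to\infty$. □
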